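# Efficiency and the limits of adaptation for a Brownian covariance hidden under idiosyncratic jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-dimensional Lévy process is observed at $n$ equidistant times in $[0,1]$. Without common jumps, its co-integrated volatility is known to be estimable at rate $n^{-1/2}$. We determine how far this can be improved near zero covariance when the jumps dominate the Brownian part. Under a mild regularity condition, the local efficiency bound is $\sqrt{n/(I_1I_2)}$, where $I_i$ is the Fisher information of an increment of component $i$. For dominating stable jumps whose indices have harmonic mean $H$, the bound is of order $n^{1/2-2/H}$.

Suppose next that the jump laws are unknown, that the real part of each characteristic exponent grows between $|u|^\alpha$ and $|u|^\beta$, and that the Brownian variance is $O(n^{1-2/\beta})$. If $1/\alpha-1/\beta<1/3$ in both components, a single estimator attains the bound, constant included. If $1/\alpha-1/\beta>1/3$ in one component, not even its order can be attained uniformly. For $\beta=2$ the threshold is $\alpha=6/5$. Finally, for a hidden Brownian part and at most stable marginal activity, we find the minimax rate under co-jumps of index $r\le H$. It has an elbow at $r=H/2$.

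## 1. Introduction

Two asset prices can move together through their Brownian parts or through common jumps, called co-jumps. High-frequency data are used to separate the two effects. The Brownian contribution is the co-integrated volatility $C^{12}$.

Truncation estimators of $C^{12}$ were studied by Mancini and Gobbi (2012) and Mancini (2017). In one dimension, Jacod and Reiß (2014) found the minimax rate for the volatility of a Lévy process. Papagiannouli (2020a) extended their spectral method to two dimensions under the condition

$$\int_{\{x_1x_2\ne0\}}\big(1\wedge|x_1x_2|^{r/2}\big)\,F(d\mathbf x)\le M \tag{1.1}$$

on the Lévy measure $F$. Her rates are $n^{-1/2}$ for $r\le1$ and $(n\log n)^{(r-2)/2}$ for $r>1$. A data-driven choice of frequency is given in Papagiannouli (2020b).

The least favourable processes behind these rates have a Brownian part of order one. However, (1.1) places no restriction on idiosyncratic jumps, and Papagiannouli (2020a, Section 5) illustrates it with two independent stable processes that have no Gaussian part. Near such a process the noise comes from the jumps. We ask how small a Brownian covariance can be found there, and whether the jump laws must be known in order to find it.

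Without co-jumps, and under Assumption 2 below, the smallest detectable covariance is of order

$$\varepsilon_n=\sqrt{n/(I_1I_2)},$$

where $I_i$ is the Fisher information for location of an increment of component $i$. We obtain the exact local power envelope. For example, a weak common Brownian motion under two standard Cauchy processes has $\varepsilon_n\sim2n^{-3/2}$.

Our main result concerns unknown jump laws. We assume no symmetry, Lévy density or regular variation. We assume only a lower index $\alpha$, an upper index $\beta$ and a corresponding bound on the Brownian variance, in addition to Assumption 2. There is then a sharp transition.

- If $1/\alpha-1/\beta<1/3$ in both components, ignorance of the jump laws costs nothing asymptotically.
- If $1/\alpha-1/\beta>1/3$ in one component, there are families of processes, depending on $n$, on which a test that knows the jump law has power close to one, while no single test can guarantee much more power than its level.

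We also find the minimax rate when co-jumps are added to a hidden Brownian part. The harmonic mean $H$ of the marginal indices, which appears in Papagiannouli's analysis of the co-jump index, takes over the role of the Brownian index $2$.

Several ingredients come from earlier work. The product of location scores is the classical statistic against a weak common factor (Hájek and Šidák, 1967). For a fixed noise law, adaptation by estimating the score goes back to Stone (1975) and Bickel (1982). Finite-sample possibilities and obstructions for location estimation were studied by Gupta, Lee and Price (2023) and Compton and Valiant (2025). For one-dimensional Lévy processes, Aït-Sahalia and Jacod (2008) computed Fisher informations around stable models, and Reiß (2013) studied tests on the volatility. Here the rescaled law of an increment need not converge. To our knowledge the threshold $1/3$ is new. Its proof uses infinite divisibility to show that the far tails carry a negligible share of the information.

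Sections 2 and 3 give the model and the assumptions, and Section 4 states the results. Section 5 studies the Fisher information of the increments. Sections 6 and 7 prove the upper and lower bounds. Section 8 compares the results with the spectral method.

## 2. The underlying model

Except in Theorem 4.4, we consider

$$\mathbf X=\mathbf Z+\mathbf B,\qquad \mathbf Z=(Z^{(1)},Z^{(2)}).$$

Here $Z^{(1)},Z^{(2)}$ are real Lévy processes, $\mathbf B$ is a Brownian motion with covariance matrix $C$, and the three are independent. Every two-dimensional Lévy process without co-jumps has this form. The $Z^{(i)}$ may have Gaussian parts of their own. The co-integrated volatility of $\mathbf X$ is $C^{12}$ in any case.

We observe the increments $(Y_{1j},Y_{2j})=\mathbf X_{j/n}-\mathbf X_{(j-1)/n}$ for $1\le j\le n$. Both $\mathbf Z$ and $C$ may depend on $n$. Under our assumptions $Y_{ij}$ has a smooth density $p_i$, and we put

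$$\ell_i=-p_i'/p_i,\qquad I_i=\int\ell_i^2p_i,\qquad \varepsilon_n=\sqrt{\frac n{I_1I_2}}.$$

These quantities do not depend on $C^{12}$.

A number $c$ is *admissible* if $c^2\le C^{11}C^{22}$. We write $\mathbb P_c$, or $\mathbb P_{\mathbf Z,c}$, for the law of the observations when $C^{12}=c$ and $\mathbf Z,C^{11},C^{22}$ are held fixed. The two components are independent under $\mathbb P_0$.

The letter $K$ denotes constants that do not depend on $n$ and may change from line to line.

## 3. Assumptions

Let $\chi_i(u)=-\log|\mathbb E\exp(\mathrm iuZ_1^{(i)})|$.

**Assumption 1.** There are constants $M$ and $0<\alpha_i\le\beta_i\le2$ such that, for $i=1,2$ and all $u$ and $n$,

$$M^{-1}|u|^{\alpha_i}-M\le\chi_i(u)\le M(1+|u|^{\beta_i}),\qquad C^{ii}\le Mn^{1-2/\beta_i}.$$

We call $d_i=1/\alpha_i-1/\beta_i$ the *index gap*. An increment has spread at most about $n^{-1/\beta_i}$, and its density may have features as fine as $n^{-1/\alpha_i}$. The ratio of these scales is $n^{d_i}$.

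**Assumption 2.** At least one of the following holds.

(a) For some $\delta>0$ and all large $n$, we have $C^{11}C^{22}>0$ and $\varepsilon_n\le n^{-\delta}\sqrt{C^{11}C^{22}}$.

(b) Assumption 1 holds with $d_1+d_2<1/2$.

Condition (a) says that $\varepsilon_n$ improves on the trivial bound $|C^{12}|\le\sqrt{C^{11}C^{22}}$ by some power of $n$. It imposes no structure on $\mathbf Z$.

**Example 3.1.** Let $Z^{(i)}$ be a fixed $r_i$-stable process of any skewness, and let $C^{ii}=o(n^{1-2/r_i})$. Both assumptions hold, with $d_i=0$. Fisher information decreases under convolution and is weakly lower semicontinuous. Hence $I_i\sim n^{2/r_i}\mathcal I_i$, where $\mathcal I_i$ is the Fisher information of $Z_1^{(i)}$, and

$$\varepsilon_n\sim\frac{n^{1/2-2/H}}{\sqrt{\mathcal I_1\mathcal I_2}},\qquad H=\frac{2r_1r_2}{r_1+r_2}.$$

**Example 3.2.** Let $\mathbf Z$ be fixed and $C$ bounded. We may always take $\beta_i=2$, and we may take any positive $\alpha_i$ below the lower index $\sup\{a:\chi_i(u)/|u|^a\to\infty\}$ of Blumenthal and Getoor (1961). Thus $d_i<1/3$ can be arranged whenever the lower index exceeds $6/5$. If both lower indices exceed $4/3$, Assumption 2(b) holds as well.

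## 4. Theoretical results

Put $m=\lfloor n/\log n\rfloor$, $\tau=(\log n)^{-2}$ and $G=\lceil n^{1/3}\rceil$. We estimate the score of each component separately, and drop the index $i$.

1. Let $\hat z$ be a median of the first $2m$ increments. Let $\hat y$ be the empirical $(1-\tau)$-quantile of $|Y_{2j}-Y_{2j-1}|$, $j\le m$.
2. Cut the window $[\hat z-\hat y\log^3n,\ \hat z+\hat y\log^3n]$ into consecutive cells $A_1,\dots,A_G$ of equal length $h$. Let $A_{G+1}$ be the next cell to the right.
3. Let $N_k$ be the number of the next $m$ increments that fall in $A_k$. With $0/0=0$, put
$$\hat\ell=\frac2h\,\frac{N_k-N_{k+1}}{N_k+N_{k+1}}\quad\text{on }A_k,\ k\le G,$$
and put $\hat\ell=0$ outside the window.

From the pairs $(\hat\ell_1(Y_{1j}),\hat\ell_2(Y_{2j}))$ with $j>3m$, compute the sample variances $\hat I_1,\hat I_2$ and the sample covariance $\hat\Gamma$. Define

$$T_n=\frac{\sqrt n\,\hat\Gamma}{(\hat I_1\hat I_2)^{1/2}},\qquad \widehat C^{12}_n=\frac{n\hat\Gamma}{\hat I_1\hat I_2}.$$

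These statistics use none of the constants in the assumptions.

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold, with $d_1,d_2<1/3$. Let $c_n$ be admissible with $c_n/\varepsilon_n\to\theta\in\mathbb R$. Then, under $\mathbb P_{c_n}$,*

$$T_n\Rightarrow\mathcal N(\theta,1),\qquad (\widehat C_n^{12}-c_n)/\varepsilon_n\Rightarrow\mathcal N(0,1).$$

This cannot be improved even if both marginal laws are known. Put

$$S_n=(nI_1I_2)^{-1/2}\sum_{j=1}^n\ell_1(Y_{1j})\ell_2(Y_{2j}).$$

**Theorem 4.2.** *Suppose that Assumption 2 holds. Let $c_n$ be admissible with $c_n/\varepsilon_n\to\theta\in\mathbb R$. Then, under $\mathbb P_0$,*

$$\log\frac{d\mathbb P_{c_n}}{d\mathbb P_0}=\theta S_n-\frac{\theta^2}2+o_{\mathbb P}(1),\qquad S_n\Rightarrow\mathcal N(0,1).\tag{4.1}$$

*Consequently, for $\theta\ge0$, tests of asymptotic level $a$ have asymptotic power at most $\Phi(\theta-\Phi^{-1}(1-a))$, where $\Phi$ is the standard normal distribution function. Under Assumption 2(a), all estimators $\widetilde C_n$ satisfy*

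$$\lim_{b\to\infty}\liminf_{n\to\infty}\sup_{|c|\le b\varepsilon_n}\mathbb E_c\,\mathsf L\big(|\widetilde C_n-c|/\varepsilon_n\big)\ge\int\mathsf L(|x|)\,d\Phi(x)$$

*for every bounded, continuous, nondecreasing loss $\mathsf L\ge0$.*

Beyond the gap $1/3$, adaptation fails.

**Theorem 4.3.** *Fix $0<\alpha_i\le\beta_i\le2$ with $d_1>1/3$. There is $M$ such that, for all $\theta_0,\omega>0$, the following holds for some $\theta_1<\infty$ and all large $n$. There are variances $C^{11},C^{22}$, an admissible $c_n$, and a family $\mathcal F_n$ of processes $\mathbf Z$ such that:*

*(i) every member satisfies Assumption 1, Assumption 2(a) with $\delta=1/7$, and $\theta_0\le c_n/\varepsilon_n\le\theta_1$;*

*(ii) every test $\varphi$ satisfies*

$$\inf_{\mathbf Z\in\mathcal F_n}\mathbb E_{\mathbf Z,c_n}\varphi\le\sup_{\mathbf Z\in\mathcal F_n}\mathbb E_{\mathbf Z,0}\varphi+\omega.$$

For large $\theta_0$, the test based on $S_n$, which knows $\mathbf Z$, has power close to one on this family. Applying (ii) to $\varphi=\mathbb 1\{\widetilde C_n>c_n/2\}$, with $\theta_0$ arbitrarily large, shows that no estimator has error $O_{\mathbb P}(\varepsilon_n)$ uniformly.

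We now allow co-jumps. Fix $M>0$ and $r_1,r_2\in(0,2)$, with harmonic mean $H$, and let $0\le r\le H$. Let $\mathcal H_n$ be the class of all two-dimensional Lévy processes whose triplet $(\mathbf b,C,F)$ satisfies (1.1) and, for $i=1,2$ and all $u$,

$$\int(1-\cos ux_i)F(d\mathbf x)\le M(1+|u|^{r_i}),\qquad C^{ii}\le M(n\log n)^{1-2/r_i}.$$

**Theorem 4.4.** *Let*

$$w_n=\begin{cases}n^{1/2-2/H}&\text{if }r\le H/2,\\ (n\log n)^{(r-2)/H}&\text{if }r>H/2.\end{cases}$$

*There is an estimator, depending on $r,r_1,r_2,M$, whose error is $O_{\mathbb P}(w_n)$ uniformly on $\mathcal H_n$. Moreover, for some $a>0$,*

$$\liminf_{n\to\infty}\inf_{\widetilde C_n}\sup_{\mathcal H_n}\mathbb P\big(|\widetilde C_n-C^{12}|\ge aw_n\big)>0.$$

## 5. Fisher information of the increments

We treat one component and omit its index. Let $Y,Y'$ be independent with density $p$, and let $\|\cdot\|$ be the norm of $L^2(p)$. Norms with a subscript refer to Lebesgue measure.

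An infinitely divisible law with Gaussian variance $\sigma^2$, Lévy measure $\nu$ and characteristic function $\phi$ satisfies

$$\frac{\sigma^2}{y^2}+\int\Big(1\wedge\frac{x^2}{y^2}\Big)\nu(dx)\le K\sup_{|u|\le1/y}\big(-\log|\phi(u)|\big).\tag{5.1}$$

This follows by averaging over $u\in[0,1/y]$.

Under Assumption 1, the truncation inequality for characteristic functions gives

$$\mathbb P(|Y-Y'|>x)\le K\big(n^{-1}+(xn^{1/\beta})^{-\beta}\big),\qquad x\ge n^{-1/\beta}.\tag{5.2}$$

Since $2\|p\|_\infty\le\|p'\|_1\le\sqrt I$, we also have

$$\mathbb P(|Y-Y'|\le x)\le x\sqrt I.\tag{5.3}$$

Together these show that $I\ge n^{2/\beta}/K$ for large $n$.

Fix a Schwartz function $\kappa$ whose Fourier transform equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Write $\kappa_U(x)=U\kappa(Ux)$.

**Lemma 5.1.** *Suppose that Assumption 1 holds. Fix $j\ge1$ and let $q$ be the density of $Z_{1/(jn)}$. If $A$ is a large enough constant and $U=(An\log n)^{1/\alpha}$, then $e=q-q*\kappa_U$ satisfies $\|e\|_1+\|e'\|_1\le Kn^{-2}$. In particular, $\|q'\|_1\le K(n\log n)^{1/\alpha}$.*

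*Proof.* Convolution with a probability measure does not increase these norms. We may therefore delete the jumps larger than one and centre the process. By (5.1) for $Z_1$ with $y=1$, we then have

$$|\hat q(u)|\le Ke^{-|u|^\alpha/(Mjn)},\qquad|\hat q'(u)|\le K|u|\,|\hat q(u)|.$$

The Cauchy–Schwarz inequality and Plancherel's identity give $\|f\|_1\le K(\|\hat f\|_2+\|\hat f'\|_2)$. Hence

$$\|e\|_1^2+\|e'\|_1^2\le K\int_{U/2}^\infty u^4e^{-2u^\alpha/(Mjn)}du\le Kn^{5/\alpha-A/(4Mj)}.$$

Finally, $\|(q*\kappa_U)'\|_1\le U\|\kappa'\|_1$. ∎

Call a smooth density $f$ *$\lambda$-regular* if, for all integers $k,b\ge1$,

$$J_{k,b}(f):=\int|f^{(k)}/f|^bf\le K_{k,b}\lambda^{kb},$$

with constants independent of $n$. All derivatives of a smooth density vanish almost everywhere on its zero set, so that set can be ignored.

By Hölder's inequality, $J_{k,b}$ is convex under mixtures. It is also translation invariant, so regularity is preserved by convolution with any probability measure. The density of $\mathcal N(0,\sigma^2)$ is $\sigma^{-1}$-regular.

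The next proof adapts the use of mixtures of uniform laws in Bobkov, Chistyakov and Götze (2014) and Bobkov (2019).

**Lemma 5.2.** *Under Assumption 1, the density of $Z_{1/n}$, and hence $p$, is $(n\log n)^{1/\alpha}$-regular.*

*Proof.* Fix $k,b$ and put $a=kb+2$. Let $q$ be the density of $Z_{1/(2an)}$, and let $V=\|q'\|_1$.

For $l\ge0$, put $h_l=2^{-l}/V$ and let $g_l$ equal the infimum of $q$ on each cell of the grid $h_l\mathbb Z$. Then $g_l\uparrow q$ and $\int(q-g_l)\le2^{-l}$. With $g_{-1}=0$, the identity $q=\sum_l(g_l-g_{l-1})$ represents $q$ as a mixture over a random level $L$, where $\mathbb P(L>l)\le2^{-l}$. Given $L$, the law has the uniform distribution on $[0,h_l]$ as a convolution factor, for each $l\ge L$.

Write $Z_{1/n}$ as a sum of $2a$ independent variables with density $q$. Let $L^*$ be the $a$-th smallest of their levels. Then

$$\mathbb P(L^*>l)\le4^a2^{-l(a+1)}.$$

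Given the levels, the sum has as a convolution factor the sum of $a$ uniform variables on $[0,h_{L^*}]$.

The density of a sum of $a$ uniform variables on $[0,1]$ is $C^k$ and positive inside its support. At a small distance $x$ from either endpoint it is a multiple of $x^{a-1}$. Its $J_{k,b}$ is therefore finite.

By convexity, the density of $Z_{1/n}$ has $J_{k,b}\le K\mathbb E h_{L^*}^{-kb}\le KV^{kb}$. Lemma 5.1 completes the proof. ∎

The information $I$ may be much smaller than $\lambda^2$, so we also need bounds relative to $I$.

**Lemma 5.3.** *Let $p$ be $\lambda$-regular. Put $L_k=p^{(k)}/p$ and $\iota=\sqrt I/\lambda$. For all $k\ge1$ and $\eta\in(0,1)$,*

$$\|\ell^2\|\le K\lambda^2\iota^{1-\eta},\qquad\|L_k\|\le K\lambda^k\iota^{1-\eta}.$$

*Proof.* By scaling, take $\lambda=1$. If all moments of $f$ and $g$ are bounded by constants, Hölder's inequality gives

$$\mathbb Ef^2g^2\le(\mathbb Ef^2)^{1-\eta}\big(\mathbb Ef^2|g|^{2/\eta}\big)^\eta\le K\|f\|^{2(1-\eta)}.\tag{5.4}$$

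Taking $f=g=\ell$ proves the first bound.

For the second we may assume $p>0$, by convolving with a small Gaussian and using Fatou's lemma. Put $v=\sqrt p$. Each $v^{(k)}/v$ is a polynomial in $L_1,\dots,L_k$, so all its moments are bounded. In particular $\|v^{(k)}\|_2\le K_k$ for every $k$, while $\|v'\|_2=\iota/2$. By Hölder's inequality and Plancherel's identity,

$$\int u^{2k}|\hat v|^2\le\Big(\int u^2|\hat v|^2\Big)^{1-\eta}\Big(\int|u|^{2+2(k-1)/\eta}|\hat v|^2\Big)^\eta\le K\iota^{2(1-\eta)}.$$

Thus $\|v^{(k)}/v\|\le K\iota^{1-\eta}$ for $k\ge1$. Apply (5.4) to each term of

$$L_k=\sum_l\binom kl\frac{v^{(l)}}v\frac{v^{(k-l)}}v,$$

and rename $\eta$. ∎

A set of very small probability can carry most of the Fisher information, as the examples of Section 7 show. For an infinitely divisible law, such a set cannot lie far from the centre.

**Lemma 5.4.** *Suppose that Assumption 1 holds. Let $y>0$ and $z$ satisfy $\mathbb P(|Y-Y'|>y)\le2\tau$ and $\mathbb P(Y\le z)\in[1/4,3/4]$. Put $\mathcal T=\{x:|x-z|>y\log^3n\}$. Then $\int_{\mathcal T}\ell^2p=o(I)$, uniformly in $y$ and $z$.*

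*Proof.* Put $y'=y\log n$. For $|u|\le1/y'$, the characteristic function $\phi$ of $Y$ satisfies

$$1-|\phi(u)|^2=\mathbb E[1-\cos u(Y-Y')]\le5\tau.$$

Let $\nu_0$ be the Lévy measure of $Y$ restricted to $|x|>y'$. Write $Y$ as $Y^0$ plus an independent compound Poisson sum of $\mathsf N$ jumps with intensity $\nu_0$. By (5.1), the total mass $|\nu_0|$ is at most $K\tau$, and $\operatorname{Var}Y^0\le K\tau y'^2$.

Chebyshev's inequality gives $\mathbb P(|Y-\mathbb EY^0|>y')\le K\tau$, so $|z-\mathbb EY^0|\le y'$ for large $n$. The jumps of $Y^0$ are bounded by $y'$, so $\mathbb E\exp(\pm(Y^0-\mathbb EY^0)/y')\le K$. Therefore

$$\mathbb P(Y^0\in\mathcal T)\le Ke^{-\log^2n}.$$

Put $p^{[l]}=p*\nu_0^{*l}$. Comparing characteristic functions shows that $Y^0$ has a smooth density $p^0$, given by

$$e^{-|\nu_0|}p^0=p+\sum_{l\ge1}\frac{(-1)^l}{l!}p^{[l]}.\tag{5.5}$$

With $\lambda=(n\log n)^{1/\alpha}$, Lemma 5.2 gives $\|(p^0)''\|_1\le K\lambda^2$.

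For a smooth $g\ge0$ and any $t>0$, Taylor's formula yields $\int_a^\infty|g'|\le2t^{-1}\int_a^\infty g+t\|g''\|_1$. Apply this to both half-lines of $\mathcal T$ and optimise in $t$. We obtain

$$\int_{\mathcal T}|(p^0)'|\le K\lambda e^{-(\log^2n)/2}.\tag{5.6}$$

Let $f=\ell\,\mathbb 1_{\mathcal T}\mathbb 1_{\{|\ell|\le n\lambda\}}$. By Lemma 5.2, $\int_{\mathcal T}\ell^2p=\|f\|^2+o(1)$. Also $\|f\|^2=-\int fp'$. Convexity of Fisher information and the form of the Poisson weights give, respectively,

$$\int\frac{((p^{[l]})')^2}{p^{[l]}}\le|\nu_0|^lI,\qquad\frac1{l!}\int f^2p^{[l]}=\mathbb E\Big[f(Y)^2\binom{\mathsf N}l\Big].$$

Insert (5.5) in $-\int fp'$ and use (5.6). Then apply the Cauchy–Schwarz inequality, first to each integral and then to the sum, with weights $(\log n)^{\pm l}$. This gives

$$\|f\|^2\le o(1)+\sqrt I\,\big(e^{|\nu_0|\log n}-1\big)^{1/2}\Big(\mathbb E\big[f(Y)^2(1+1/\log n)^{\mathsf N}\big]\Big)^{1/2}.$$

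The last expectation is at most

$$eI+n^2\lambda^2\sum_{l>\log n}(2|\nu_0|)^l=eI+o(1).$$

Since $|\nu_0|\log n\to0$ and $I\to\infty$, the lemma follows. ∎

## 6. Upper Bound

### 6.1. The bias-variance decomposition

Suppose that Assumption 1 holds with $d<1/3$. We shall show that

$$\|\hat\ell-\ell\|^2=o_{\mathbb P}(I).\tag{6.1}$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability tending to one, $\hat z$ lies between the quartiles of $Y$ and $\mathbb P(|Y-Y'|>\hat y\mid\hat y)\in[\tau/2,2\tau]$. We condition on the first $2m$ increments and work on this event.

By (5.2) and (5.3),

$$\frac1{2\sqrt I}\le\hat y\le Kn^{-1/\beta}(\log n)^{2/\beta}.\tag{6.2}$$

Put $\lambda=(n\log n)^{1/\alpha}$. Then $h\lambda\le n^{d-1/3+o(1)}$ and $\iota^{-1}\le n^{d+o(1)}$. Hence there is $\delta_0>0$ such that, with $\zeta=n^{-\delta_0}$ and $n$ large,

$$h\lambda\le\zeta^2,\qquad\iota^{-1}\le n^{1/3}.\tag{6.3}$$

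Let $\pi_k=\int_{A_k}p$, and define $\bar\ell$ like $\hat\ell$ with $\pi_k$ in place of $N_k$. We bound the deterministic error $\bar\ell-\ell$ and the stochastic error $\hat\ell-\bar\ell$.

### 6.2. Bounding the deterministic error

**Lemma 6.1.** *We have $\|\bar\ell-\ell\|^2=o(I)$.*

*Proof.* Lemma 5.4 handles the complement of the window. Put $D_k=A_k\cup A_{k+1}$, and ignore those $D_k$ that have probability zero. Call $k$ *good* if

$$h^2\int_{D_k}\ell^2p\le\zeta^2\int_{D_k}p.$$

Let $k$ be good, and let $\bar p$ be the average of $p$ on $D_k$. The Cauchy–Schwarz inequality gives $\int_{D_k}|p'|\le2\zeta\bar p$, so $|p/\bar p-1|\le2\zeta$ on $D_k$. By the mean value theorem, $\pi_k-\pi_{k+1}=-h^2p'(\xi)$ for some $\xi\in D_k$. Thus $\bar\ell=\ell(\xi)p(\xi)/\bar p$ on $A_k$, and for $x\in A_k$,

$$|\bar\ell(x)-\ell(x)|\le K\zeta|\ell(x)|+K\int_{D_k}|\ell'|.$$

Since $\ell'=\ell^2-L_2$, Lemma 5.3 bounds the total contribution of the good cells by

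$$K\zeta^2I+Kh^2\|\ell'\|^2\le KI\big(\zeta^2+(h\lambda)^2\iota^{-2\eta}\big).$$

By (6.3), this is $o(I)$ for small $\eta$.

If $k$ is not good, use $|\bar\ell|\le2/h$ and then Jensen's inequality on $D_k$. For every integer $a\ge1$,

$$\int_{A_k}(\bar\ell-\ell)^2p\le10\zeta^{-2}\int_{D_k}\ell^2p\le10\zeta^{-2}(h/\zeta)^{2a}\int_{D_k}\ell^{2a+2}p.$$

By Lemma 5.2 and (6.3), these terms sum to at most $K\lambda^2\zeta^{2a-2}$. This tends to zero for large $a$. ∎

### 6.3. Bounding the stochastic error

**Lemma 6.2.** *Conditionally on the first $2m$ increments, $\mathbb E\|\hat\ell-\bar\ell\|^2\le KI/\log^5n$.*

*Proof.* Given $D=N_k+N_{k+1}\ge1$, the ratio $(N_k-N_{k+1})/D$ has mean $(\pi_k-\pi_{k+1})/(\pi_k+\pi_{k+1})$ and variance at most $1/D$. If $D=0$, its error is at most one. On $A_k$ we therefore have

$$\mathbb E(\hat\ell-\bar\ell)^2\le\frac8{h^2}\,\mathbb E\frac1{D+1}\le\frac8{h^2m(\pi_k+\pi_{k+1})}.$$

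Multiply by $\pi_k$ and sum over $k$. The result is at most

$$\frac{8G}{h^2m}=\frac{2G^3}{m\hat y^2\log^6n}.$$

Now apply (6.2). ∎

This proves (6.1).

### End of the proof of Theorem 4.1

Work under $\mathbb P_0$ and condition on the first $3m$ increments. Put

$$g_i=\ell_i/\sqrt{I_i},\qquad f_i=\Big(\hat\ell_i-\int\hat\ell_ip_i\Big)\Big/\sqrt{I_i}.$$

Both functions are centred, and $\|f_i-g_i\|\to0$ in probability by (6.1). By independence of the components, $f_1f_2-g_1g_2$ has mean zero and variance $o_{\mathbb P}(1)$. Since $m=o(n)$,

$$n^{-1/2}\sum_{j>3m}f_1(Y_{1j})f_2(Y_{2j})=S_n+o_{\mathbb P}(1).$$

The sample means of $f_1$ and $f_2$ are $O_{\mathbb P}(n^{-1/2})$, so empirical centring has no effect on the limit.

Lemma 5.3 and (6.3) give $\mathbb Eg_i^4\le K\iota_i^{-2-2\eta}=o(n)$. The sample mean of $g_i^2$ therefore tends to one, and so does that of $f_i^2$. Thus $\hat I_i/I_i\to1$ in probability.

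It follows that both $T_n$ and $\widehat C_n^{12}/\varepsilon_n$ equal $S_n+o_{\mathbb P}(1)$. Le Cam's third lemma and (4.1), which is proved in Section 7.1, finish the proof. ∎

### 6.4. The upper bound in Theorem 4.4

Let $\phi_n$ be the characteristic function of an increment and $\hat\phi_n$ its empirical version. We use Papagiannouli's estimator with a different frequency in each component:

$$\frac n{2u_1u_2}\big(\log|\hat\phi_n(u_1,-u_2)|-\log|\hat\phi_n(u_1,u_2)|\big),\qquad u_i=(nL)^{1/r_i}.$$

Here $1\le L\le\log n$, and the estimator is set to zero if a logarithm is undefined. Note that $u_1u_2=(nL)^{2/H}$.

By (1.1), the deterministic error is

$$\frac1{u_1u_2}\Big|\int\sin(u_1x_1)\sin(u_2x_2)F(d\mathbf x)\Big|\le M(u_1u_2)^{r/2-1}.$$

The inequality $1-\cos(x+y)\le2(1-\cos x)+2(1-\cos y)$ and the definition of $\mathcal H_n$ give $|\phi_n(u_1,\pm u_2)|\ge e^{-12ML}$. Also $\mathbb E|\hat\phi_n-\phi_n|^2\le1/n$. If $e^{12ML}=o(\sqrt n)$, the stochastic error is therefore $O_{\mathbb P}(\sqrt n\,e^{12ML}/(u_1u_2))$, uniformly on $\mathcal H_n$.

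For $r\le H/2$, take $L=1$. Otherwise take $L=b\log n$, with $0<b\le1$ and $12Mb<r/H-1/2$. In both cases the total error is $O_{\mathbb P}(w_n)$. ∎

## 7. Lower Bound

### 7.1. Two-hypothesis test

We prove Theorem 4.2. Under Assumption 2(a), put $\lambda_i=(n/C^{ii})^{1/2}$. Otherwise put $\lambda_i=(n\log n)^{1/\alpha_i}$. In either case $p_i$ is $\lambda_i$-regular, and $\iota_i=\sqrt{I_i}/\lambda_i$ satisfies

$$\iota_1\iota_2\ge n^{\delta-1/2}$$

for some $\delta>0$ and all large $n$. In case (a) this is the assumption itself. In case (b) it follows from $\iota_i\ge n^{-d_i-o(1)}$.

With $\gamma=c_n/n$ and $\theta_n=c_n/\varepsilon_n$, we get

$$\varrho:=|\gamma|\lambda_1\lambda_2=\frac{|\theta_n|}{\sqrt n\,\iota_1\iota_2}\le Kn^{-\delta}.$$

For $|t|\le|\gamma|$, let $f_t$ be the joint density of an increment when $C^{12}=nt$. It has a convolution factor $q_1\otimes q_2$ in which $q_i$ is $\lambda_i$-regular. In case (b), take the densities of $Z^{(i)}_{1/n}$. In case (a), the Brownian correlation is at most $\varrho\le1/2$ in absolute value, so we may take $\mathcal N(0,C^{ii}/(2n))$.

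Since $\hat f_t=\hat f_0e^{-tu_1u_2}$, we have $\partial_t^kf_t=\partial_1^k\partial_2^kf_t$. The $L^1$ norm of this function is at most $K(\lambda_1\lambda_2)^k$. Fix an integer $D>2/\delta$. Taylor's formula gives

$$f_\gamma=p_1p_2\,(1+\gamma\ell_1\ell_2+R)+e,\qquad R=\sum_{k=2}^{D-1}\frac{\gamma^k}{k!}\frac{p_1^{(k)}p_2^{(k)}}{p_1p_2},\qquad\|e\|_1\le Kn^{-2}.$$

We have $\mathbb E_0R=0$. With $g_i=\ell_i/\sqrt{I_i}$ and $\eta$ small, Lemma 5.3 yields

$$(n\mathbb E_0R^2)^{1/2}\le K\sqrt n\,\varrho^2(\iota_1\iota_2)^{1-\eta}=K|\theta_n|\varrho\,(\iota_1\iota_2)^{-\eta}\to0,$$

$$\mathbb E_0(g_1g_2)^4\le K(\iota_1\iota_2)^{-2-2\eta}=o(n).$$

The second bound is Lyapunov's condition for $S_n$.

The likelihood ratio is $\prod_j(1+\xi_j)$, where $\xi_j$ is the value of $\theta_ng_1g_2/\sqrt n+R+e/(p_1p_2)$ at the $j$-th increment. The bounds above give, in $\mathbb P_0$-probability,

$$\sum_j\xi_j-\theta S_n\to0,\qquad\sum_j\xi_j^2\to\theta^2,\qquad\max_j|\xi_j|\to0.$$

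Expanding the logarithm proves (4.1).

The power bound follows from the Neyman–Pearson lemma. Under Assumption 2(a), every fixed multiple of $\varepsilon_n$ is eventually admissible. The risk bound is then the Hájek–Le Cam minimax theorem for the locally asymptotically normal family (4.1); see Le Cam and Yang (2000, Chapter 6). ∎

### 7.2. Construction of the jump measure

We place almost all the information in rare quiet intervals. Using it will require knowing the jump sizes, and there will be too few quiet intervals to learn them.

Fix $0<\alpha<\beta\le2$, with gap $d$, and put

$$t=n^{-1/\alpha},\qquad s=(n\log n)^{-1/\beta},\qquad N=s/t=n^{d+o(1)}.$$

Let $g$ be a smooth density supported in $[1,2]$, with finite Fisher information. Take a constant $\mu\ge0$, a positive integer $k=o(N)$, and $\varpi\in[1/n,1]$ with $\varpi N^2\to\infty$.

Given $x_1,\dots,x_k\in[1,2]$, let $Z$ be the sum of three independent processes:

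- an $\alpha$-stable process with only positive jumps and $\chi(u)=|u|^\alpha$, with drift chosen so that its increments have the law of $tS$ for a fixed stable variable $S$;
- *masking jumps* at rate $n\log(1/\varpi)$, with sizes $s(2+\xi)$, where $\xi$ has density $g$;
- *labelled jumps* at rate $n\mu$, each with a uniform label $l\in\{1,\dots,k\}$ and size $sx_l$.

The Brownian variance of this component is $nt^2$. For $\mu\le\log n$,

$$|u|^\alpha\le\chi(u)\le|u|^\alpha+Ks^{-\beta}(1\wedge s^2u^2)\le K(1+|u|^\beta).$$

So Assumption 1 holds for large $n$, with $M$ independent of $\mu$.

Call an observation interval *quiet* if it contains no masking jump. This has probability $\varpi$. As a prior, we draw $x_1,\dots,x_k$ independently from $g$.

**Lemma 7.1.** *For large $n$, we have $t^2I\le2\varpi$. There is $c_*>0$, depending only on $\alpha$, such that:*

- *if $\mu=0$, then $t^2I\ge c_*\varpi$ for large $n$;*
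- *if $\mu>0$, then $t^2I\ge c_*\mu e^{-\mu}\varpi$ with prior probability tending to one.*

*Proof.* In a quiet interval the Gaussian part bounds the information by $t^{-2}$. In any other interval a masking jump bounds it by $Ks^{-2}$. Convexity gives $t^2I\le\varpi+KN^{-2}\le2\varpi$.

For the lower bounds we use $I\ge(\mathbb Ef'(Y))^2/\mathbb Ef(Y)^2$. The increment $Y$ is the sum of its masking and labelled jumps plus $tV$, where $V$ is $S$ plus an independent standard normal variable. The stable process has no negative jumps, so $\mathbb Ee^{-V}<\infty$. Choose a smooth $\psi$, supported in some interval $[-R,R]$, with $|\psi|\le1$ and $c_0=\mathbb E\psi'(V)>0$.

If $\mu=0$, take $f(y)=\psi(y/t)$. Then $t\mathbb Ef'(Y)=c_0\varpi+O(e^{-N})$ and $\mathbb Ef(Y)^2\le\varpi+O(e^{-N})$.

If $\mu>0$, let $\mathcal J$ be the set of labels $l$ with $|x_l-x_{l'}|>2R/N$ for all $l'\ne l$. The prior mean of $1-|\mathcal J|/k$ is at most $Kk/N\to0$. Take

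$$f(y)=\sum_{l\in\mathcal J}\psi\big((y-sx_l)/t\big).$$

The summands have disjoint supports.

Let $\Omega_l$ be the event that the interval is quiet and has exactly one labelled jump, with label $l$. Its probability is $\mu e^{-\mu}\varpi/k$. Put

$$\Delta=\sum_l\mathbb P\big(|Y-sx_l|\le Rt,\ \Omega_l^c\big).$$

Outside $\Omega_l$ there are two possibilities. Either the interval is quiet and does not contain label $l$, so that $Y$ does not involve $x_l$; or $Y-sx_l\ge s+tV$. The prior mean of $\Delta$ is therefore at most $Kk(\varpi/N+e^{-N})=o(\varpi)$. Finally,

$$t\,\mathbb Ef'(Y)=c_0\mu e^{-\mu}\varpi\,|\mathcal J|/k+O(\Delta),\qquad\mathbb Ef(Y)^2\le\mu e^{-\mu}\varpi+\Delta.$$

Both claims follow with $c_*=c_0^2/2$. ∎

### 7.3. Total variation distance

We prove Theorem 4.3. Use the construction of Section 7.2 for the first component, with $\mu>0$ and

$$\varpi=n^{-2/3},\qquad k=\lceil n^{a}\rceil,\qquad1/3<a<d_1.$$

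The condition $d_1>1/3$ is what gives

$$\varpi N^2\to\infty,\qquad k/N\to0,\qquad n\varpi/k\to0.\tag{7.1}$$

Let $Z^{(2)}$ be symmetric with $\chi_2(u)=|u|^{\alpha_2}$. Put $t_2=n^{-1/\alpha_2}$ and $C^{22}=nt_2^2$. Then $I_2=\mathcal I/t_2^2$ for a constant $\mathcal I>0$. Set

$$c_n=\rho\,ntt_2,\qquad\rho=\frac{\theta_0}{(\mathcal Ic_*\mu e^{-\mu}n\varpi)^{1/2}}=O(n^{-1/6}).$$

Let $\mathcal F_n$ consist of the processes for which the bounds of Lemma 7.1 hold. We have

$$c_n/\varepsilon_n=\rho(n\mathcal It^2I_1)^{1/2},\qquad\varepsilon_n/\sqrt{C^{11}C^{22}}=\rho\,\varepsilon_n/c_n.$$

This proves (i), with $\theta_1=\theta_0(2e^\mu/(c_*\mu))^{1/2}$.

Let $\overline{\mathbb P}_0$ and $\overline{\mathbb P}_{c_n}$ be the mixtures over the prior. We claim that

$$\mathrm{TV}(\overline{\mathbb P}_0,\overline{\mathbb P}_{c_n})^2\le K\theta_0^2/\mu+o(1),\tag{7.2}$$

where $K$ does not depend on $\mu$ or $\theta_0$.

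Under the alternative, write the $j$-th Brownian increment as

$$\big(t\sqrt{1-\rho^2}\,\xi_j+\rho t\zeta_j,\ t_2\zeta_j\big),$$

with independent standard normal variables $\xi_j,\zeta_j$. Under the null, replace $\zeta_j$ in the first coordinate by an independent copy $\zeta_j'$.

Let $A_{jl}$ count the jumps with label $l$ in interval $j$. Condition on the matrix $A$, the numbers of masking jumps, $Z^{(2)}$, and all $\zeta_j,\zeta_j'$. It remains to compare the laws of the vectors $W$ and $W+v$, where

$$W=sAx+E,\qquad v_j=\rho t(\zeta_j-\zeta_j').$$

Here $E_j$ collects the stable increment, the masking jumps and $t\sqrt{1-\rho^2}\,\xi_j$. The coordinates of $x$ and $E$ are conditionally independent. The Fisher information of $E_j$ is at most $2/t^2$ if interval $j$ is quiet, and at most $K/s^2$ otherwise.

Call a quiet interval $j$ *covered* if it contains a label that occurs in no other quiet interval. Let $l(j)$ be the smallest such label. Put $b_{l(j)}=v_j/A_{j\,l(j)}$, and put $b_l=0$ for all remaining labels. Then

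$$W+v=sA(x+b/s)+(E+v-Ab).$$

The coordinate $(v-Ab)_j$ vanishes in covered intervals and equals $v_j$ in the other quiet intervals. Thus, in covered intervals, the signal has been absorbed into the unknown jump sizes.

A shift by $y$ changes a density with Fisher information $J$ by at most $Jy^2/4$ in squared Hellinger distance. That distance is subadditive over products and bounds the squared total variation. The squared conditional total variation is therefore at most

$$\frac K{s^2}\Big(\sum_lb_l^2+\sum_{j\text{ not quiet}}(v-Ab)_j^2\Big)+\frac K{t^2}\sum_{j\text{ quiet, not covered}}v_j^2.$$

The $v_j$ are independent and centred, with variance $2\rho^2t^2$, and they are independent of the jump counts. Also $\mathbb E\sum_lA_{jl}^2\le\mu+\mu^2$. The bracket thus has expectation at most $K(1+\mu)^2n\rho^2t^2$.

A quiet interval has no labelled jump with probability $e^{-\mu}$. A given label occurs in another quiet interval with probability at most $n\varpi\mu/k$. So the expected number of uncovered quiet intervals is at most $n\varpi(e^{-\mu}+n\varpi\mu/k)$.

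By convexity,

$$\mathrm{TV}(\overline{\mathbb P}_0,\overline{\mathbb P}_{c_n})^2\le K\rho^2n\varpi\Big(e^{-\mu}+\frac{n\varpi\mu}k+\frac{(1+\mu)^2}{\varpi N^2}\Big).$$

By (7.1) and the choice of $\rho$, this is (7.2).

Choose $\mu$ so large that $K\theta_0^2/\mu<\omega^2/4$. The prior probability of $\mathcal F_n$ tends to one, so (ii) follows. ∎

### 7.4. Construction of the co-jump measure

We prove the lower bound in Theorem 4.4. Let $Z^{(i)}$ be symmetric stable with $\chi_i(u)=M|u|^{r_i}/2$.

First take no co-jumps, $C^{ii}=n^{1/2-2/r_i}$, and $C^{12}\in\{0,n^{1/2-2/H}\}$. Both processes lie in $\mathcal H_n$ for large $n$. By Example 3.1 and (4.1), the total variation distance between their sample laws stays bounded away from one. This gives the lower bound $n^{1/2-2/H}$.

For the other rate we match characteristic exponents at low frequencies, following the idea of Jacod and Reiß (2014). Take a smooth, odd, $2\pi$-periodic function $f$ with $f(v)=v$ on $[-1,1]$. Write

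$$f(v)=\sum_{k\ne0}a_k\sin kv,\qquad a_{-k}=-a_k.$$

The $a_k$ decrease faster than any power. Put $U_i=(An\log n)^{1/r_i}$, with $A\ge1$ as in Lemma 5.1, and $\Lambda=b(U_1U_2)^{r/2}$, with $b>0$ small. Define

$$F_\pm=\Lambda\sum_{k,l\ne0}\big(|a_ka_l|\mp a_ka_l\big)\delta_{(k/U_1,\,l/U_2)},\qquad C_\pm^{ii}=\frac\Lambda{U_i^2},\qquad C_\pm^{12}=\pm\frac\Lambda{U_1U_2}.$$

Let $\mathbf X_\pm$ be $\mathbf Z$ plus an independent symmetric Lévy process with covariance $C_\pm$ and Lévy measure $F_\pm$.

The integral in (1.1) is at most $Kb$. Since $r\le H$, we have $\Lambda\le bU_i^{r_i}$. Hence

$$\int(1-\cos ux_i)F_\pm(d\mathbf x)\le K\Lambda(1\wedge u^2/U_i^2)\le Kb|u|^{r_i},\qquad C^{ii}_\pm\le b(n\log n)^{1-2/r_i}.$$

So $\mathbf X_\pm\in\mathcal H_n$ for small $b$.

With $v_i=u_i/U_i$, the two characteristic exponents differ by $2\Lambda(f(v_1)f(v_2)-v_1v_2)$. This vanishes on the rectangle $[-U_1,U_1]\times[-U_2,U_2]$. By Lemma 5.1, the density of $\mathbf Z_{1/n}$ is within $Kn^{-2}$ in $L^1$ of a function whose Fourier transform is supported in that rectangle.

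The two increment laws therefore differ by at most $Kn^{-2}$ in total variation, and the sample laws by at most $K/n$. Their co-integrated volatilities differ by $2b(An\log n)^{(r-2)/H}$. This completes the proof. ∎

## 8. Discussion

The table compares Theorem 4.4 with the rates of Papagiannouli (2020a).

| | Brownian part of order one | Hidden Brownian part (class $\mathcal H_n$) |
|---|---|---|
| Elbow | $r=1$ | $r=H/2$ |
| Rate up to the elbow | $n^{-1/2}$ | $n^{1/2-2/H}$ |
| Rate beyond the elbow | $(n\log n)^{(r-2)/2}$ | $(n\log n)^{(r-2)/H}$ |

Since $H<2$, the rates in the last column are faster by a power of $n$. Co-jumps with $H/2<r\le\min(1,H)$, which are harmless in the middle column, already slow the rate in the last one.

On $\mathcal H_n$ the spectral estimator is minimax once its frequencies are rescaled. For less regular idiosyncratic jumps, the signal can be invisible at every single frequency.

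**Proposition 8.1.** *Let $6/5<\alpha<4/3$. There is a sequence of models satisfying the hypotheses of Theorem 4.1, with $\alpha_i=\alpha$ and $\beta_i=2$, such that $\varepsilon_n\le n^{-1/6}\sqrt{C^{11}C^{22}}$ for large $n$ and*

$$\sup_{c\ \mathrm{admissible}}\ \sup_{\mathbf u\ne0}\frac{|\mathbb E_c\hat\phi_n(\mathbf u)-\mathbb E_0\hat\phi_n(\mathbf u)|}{(\operatorname{Var}_0\hat\phi_n(\mathbf u))^{1/2}}\longrightarrow0.$$

Thus $T_n$ has nontrivial power against Brownian correlations smaller than $n^{-1/6}$. Yet even perfect correlation shifts the empirical characteristic function by a vanishing fraction of its standard deviation.

*Proof.* Use the construction of Section 7.2 in both components, with $\beta=2$, $\mu=0$ and $\varpi=1/N$. Here $1/4<d<1/3$. Lemma 7.1 gives $\varepsilon_n/\sqrt{C^{11}C^{22}}\asymp N/\sqrt n=o(n^{-1/6})$.

Put $b(u)=e^{-\chi(u)/n}$. Since $|c|/n\le t^2$, the numerator is at most $t^2|u_1u_2|b(u_1)b(u_2)$. The variance is at least $n^{-1}(1-b(u_1)^2)(1-b(u_2)^2)$. It therefore suffices to show that

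$$\frac{|u|b(u)}{\sqrt{1-b(u)^2}}\le\frac{K\log n}s,\tag{8.1}$$

because the ratio is then at most $K\sqrt n\,N^{-2}\log^2n\to0$.

For $s|u|\le\log N$, (8.1) follows from $\chi(u)/n\ge(1\wedge s^2u^2)/K$. For $s|u|>\log N$, the bound $|\hat g(v)|\le K/|v|$ gives $b(u)\le KN^{-1}e^{-|tu|^\alpha}$. The left side of (8.1) is then at most $K/(Nt)=K/s$. ∎

Theorems 4.1 and 4.2 are local: they concern covariances of order $\varepsilon_n$. Theorem 4.3 is a uniform statement, and its least favourable jump laws change with $n$. The critical gap $d=1/3$ and the exact constants in the presence of co-jumps are not treated here.

## References

Y. Aït-Sahalia and J. Jacod. Fisher's information for discretely sampled Lévy processes. *Econometrica*, 2008.

P. J. Bickel. On adaptive estimation. *The Annals of Statistics*, 1982.

R. M. Blumenthal and R. K. Getoor. Sample functions of stochastic processes with stationary independent increments. *Journal of Mathematics and Mechanics*, 1961.

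S. G. Bobkov. Moments of the scores. *IEEE Transactions on Information Theory*, 2019.

S. G. Bobkov, G. P. Chistyakov and F. Götze. Fisher information and the central limit theorem. *Probability Theory and Related Fields*, 2014.

S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv preprint, 2025.

S. Gupta, J. C. H. Lee and E. Price. Finite-sample symmetric mean estimation with Fisher information rate. *Conference on Learning Theory*, 2023.

J. Hájek and Z. Šidák. *Theory of Rank Tests*. Academic Press, 1967.

J. Jacod and M. Reiß. A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *The Annals of Statistics*, 42:1131–1144, 2014.

L. Le Cam and G. L. Yang. *Asymptotics in Statistics: Some Basic Concepts*. Second edition, Springer, 2000.

C. Mancini. Truncated realized covariance when prices have infinite variation jumps. *Stochastic Processes and their Applications*, 2017.

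C. Mancini and F. Gobbi. Identifying the Brownian covariation from the co-jumps given discrete observations. *Econometric Theory*, 2012.

K. Papagiannouli. Minimax rates for the covariance estimation of multi-dimensional Lévy processes with high-frequency data. *Electronic Journal of Statistics*, 14:3525–3562, 2020a. arXiv:1903.06585.

K. Papagiannouli. A Lepskiĭ-type stopping rule for the covariance estimation of multi-dimensional Lévy processes. arXiv:2011.12697, 2020b.

M. Reiß. Testing the characteristics of a Lévy process. *Stochastic Processes and their Applications*, 2013.
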